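# Necessary and sufficient conditions for geometric ergodicity of the block Gibbs and Haar PX-DA samplers for Bayesian probit linear mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-block Gibbs sampler and the Haar parameter expanded data augmentation (PX-DA) algorithm for probit linear mixed models, with a flat prior on the regression coefficients and gamma or power priors on the precisions. Wang and Roy (2018) proved that both chains are geometrically ergodic under restrictions on the data, the design and the hyperparameters. We determine the behavior of both chains whenever the posterior is proper, for arbitrary design matrices. The Gibbs sampler is geometrically ergodic if and only if the data are not separated by the combined fixed and random effects design. For separated data it converges polynomially, and we find the exact order, including the logarithmic factor. The Haar PX-DA algorithm is always geometrically ergodic.

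***Key words:*** Data augmentation, Geometric ergodicity, GLMM, Haar PX-DA algorithm, Polynomial convergence, Separation, Spectral gap

## 1 Introduction

Generalized linear mixed models (GLMMs) are the standard tool for binary responses that are grouped by subject, site or time. This article concerns the probit GLMM, in which $Y_1,\dots,Y_n$ are conditionally independent Bernoulli variables with
$$
P(Y_i=1\mid\beta,u)=\Phi(x_i^T\beta+z_i^Tu),\qquad u_j\mid\tau\overset{\rm ind}{\sim}N(0,\tau_j^{-1}I_{q_j}),\quad j=1,\dots,r .
$$
Here $\beta\in\mathbb R^p$, $u=(u_1,\dots,u_r)\in\mathbb R^q$ and $q=\sum_jq_j$. The prior is
$$
\pi(\beta,\tau)\propto\prod_{j=1}^r\tau_j^{a_j-1}e^{-b_j\tau_j},\qquad a_j\in\mathbb R,\ b_j\ge0 .
$$

We absorb the observed responses $y_i$ into the design. Let $X$ and $Z=(Z_1,\dots,Z_r)$ have rows $(2y_i-1)x_i^T$ and $(2y_i-1)z_i^T$. Put $W=(X,Z)$, with rows $w_i^T$, and $\eta=(\beta,u)$. With the latent vector $v\in\mathbb R^n$ of Albert and Chib (1993), signed in the same way, the posterior density is
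$$
\pi(\eta,v,\tau)\propto 1(v\ge0)\,e^{-|v-W\eta|^2/2}\prod_{j=1}^r\tau_j^{a_j+q_j/2-1}e^{-\tau_j(b_j+|u_j|^2/2)}. \tag{1}
$$
Vector inequalities are coordinatewise, $|\cdot|$ is the Euclidean norm, and conditioning on $y$ is suppressed. The data are *separated* if $W\eta\ge0$ and $W\eta\ne0$ for some $\eta$. This is complete or quasi-complete separation in the sense of Albert and Anderson (1984), applied to the fixed and random effects together.

Wang and Roy (2018) constructed a two-block Gibbs sampler and a Haar PX-DA algorithm for (1). They gave sufficient conditions for geometric ergodicity, the property commonly used to justify central limit theorems (CLTs) and Monte Carlo standard errors. Their work builds on Roy and Hobert (2007) for probit regression and on Román and Hobert (2012) for linear mixed models. Later, Rao and Roy (2021) treated logistic mixed models, and de la Cruz and Humeniy (2026) treated linear mixed models with non-normal random effects. Lee and Zhang (2024) and Ascolani and Zanella (2025) obtained mixing time bounds for probit regression with a fixed Gaussian prior, which do not cover unknown variance components. To our knowledge, the results of Wang and Roy (2018) remain the best available for the two chains considered here.

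Those results restrict the rank of $W$ and the hyperparameters, and they exclude separated data. The last exclusion matters in practice. A random intercept model has separated data as soon as all responses in a single cluster are equal.

Our first contribution is to show that, for a proper posterior, the Gibbs sampler is geometrically ergodic exactly when the data are not separated. Our second contribution is the exact order of its total variation distance to stationarity under separation, from every starting point. Our third and main contribution is that the Haar PX-DA algorithm is geometrically ergodic whenever the posterior is proper. The comparison theorem of Hobert and Marchev (2008) cannot give this, since it transfers geometric ergodicity from the Gibbs sampler. We instead analyze the Haar chain directly and use it to study the Gibbs sampler.

Section 2 expresses posterior propriety in a checkable form. Section 3 recalls the Gibbs sampler, and Section 4 gives its convergence rate. Section 5 treats the Haar PX-DA algorithm, and Section 6 is a short discussion. All proofs are in the appendices.

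## 2 Propriety of posterior distributions

Natarajan and McCulloch (1995) studied propriety with one variance component and known $\beta$, using polyhedral cones determined by the data. Chen and Shao (2001) treated binary regression without random effects. Conditions for mixed models appear in Chen, Shao and Xu (2002), Wang and Roy (2018) and Rao and Roy (2023). Our convergence proofs need a two-sided estimate of the posterior density of $\tau$, and that estimate also yields the criterion below.

For $S\subseteq\{1,\dots,r\}$, define
$$
\mathcal C_S=\{\eta: W\eta\ge0,\ u_j=0\text{ for all }j\notin S\},\qquad 
\kappa(S)=\sum_{j\in S}(2a_j+q_j)-d(S),
$$
where $d(S)$ is the dimension of the linear span of $\mathcal C_S$. Call $S$ *separating* if $W\eta\neq0$ for some $\eta\in\mathcal C_S$. The data are separated if and only if some set is separating. Linear programming identifies the rows of $W$ that vanish on $\mathcal C_S$, and hence determines both $d(S)$ and whether $S$ is separating.

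**Proposition 1.** *The posterior (1) is proper if and only if the following conditions hold:*

- *(P1) $\mathcal C_\emptyset=\{0\}$;*
- *(P2) for each $j$, either $b_j>0$ or $a_j<0$;*
- *(P3) $\kappa(S)>0$ for every nonempty $S$.*

The proof is in Appendix A. The conditions imply that $X$ has full column rank and that $2a_j+q_j>0$ for all $j$.

**Remark 1.** If the data are not separated, then $W\eta=0$ on every $\mathcal C_S$. In that case (P1) says that $\operatorname{rank}X=p$. With $Z_S=(Z_j)_{j\in S}$, condition (P3) becomes
$$
\operatorname{rank}(X,Z_S)-p+2\sum_{j\in S}a_j>0\quad\text{for every nonempty }S. \tag{2}
$$

## 3 The two-block Gibbs sampler

Assume that the posterior is proper. Let $D=\oplus_j\tau_jI_{q_j}$ and $\Sigma=W^TW+(0_{p\times p}\oplus D)$. Gamma distributions are parametrized by shape and rate.

**Algorithm 1.** Given the current state $\eta$:

1. Independently draw $\tau_j\sim\text{Gamma}(a_j+q_j/2,\ b_j+|u_j|^2/2)$ for each $j$, and $v_i\sim N(w_i^T\eta,1)$ truncated to $(0,\infty)$ for each $i$.
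2. Draw the new state from $N(\Sigma^{-1}W^Tv,\ \Sigma^{-1})$.

Step 1 is defined on $\mathsf X=\{\eta:u_j\ne0\text{ whenever }b_j=0\}$. This set has full Lebesgue measure, and we take it as the state space. Let $K$ be the transition kernel of the chain $\{\eta^{(m)}\}$. It is reversible with respect to the posterior distribution $\Pi$ of $\eta$, whose density is
$$
\pi(\eta)\propto\prod_i\Phi(w_i^T\eta)\prod_j(2b_j+|u_j|^2)^{-a_j-q_j/2}.
$$

## 4 Convergence rate of the block Gibbs sampler

The chain is *geometrically ergodic* if there are $\varrho<1$ and a finite function $M$ such that $\|K^m(\eta,\cdot)-\Pi\|_{\rm TV}\le M(\eta)\varrho^m$ for all $\eta\in\mathsf X$ and $m\ge1$.

Both convergence theorems of Wang and Roy (2018) assume (P2). Both also assume that some vector with positive entries is orthogonal to the columns of $W$. By Stiemke's theorem of the alternative, this means that the data are not separated. Their Theorem 2 further requires $\operatorname{rank}W=p+q$ and $2a_j+q_j>0$. Their Theorem 3 concerns models with an intercept and $r$ grouping factors. It requires $\operatorname{rank}W=p+q-r$, $2a_j+q_j>1$, and
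$$
2^{-s}\sum_{j=1}^r\frac{\Gamma(a_j+q_j/2-s)}{\Gamma(a_j+q_j/2)}\,\varsigma_j^s<1 \tag{3}
$$
for some $s\in(0,1]$ with $s<\min_j(a_j+q_j/2)$. Here $\varsigma_j$ is the trace of the $j$th diagonal block of the orthogonal projection onto $\{u:Zu\in\operatorname{col}X\}$.

**Theorem 1.** *Suppose that the posterior is proper. The block Gibbs sampler is geometrically ergodic if and only if the data are not separated.*

The proof is in Appendix C.

**Remark 2.** In the two settings of Wang and Roy (2018), condition (2) reduces to $2a_j+q_j>0$ and to $2a_j+q_j>1$, respectively. Theorem 1 therefore contains both of their theorems, allows arbitrary designs, and removes (3).

For example, consider the two-way model with predictor $\beta+u_{1k}+u_{2l}$ on a $3\times3$ table. Let $y_{kl}=1(k=l)$, and put flat priors on the standard deviations, so that $a_j=-1/2$ and $b_j=0$. The vector with entries 2 on the diagonal and 1 elsewhere is orthogonal to the columns of $W$, and (2) holds. Hence the chain is geometrically ergodic. The left side of (3), however, is $2^{1-s}\Gamma(1-s)>1$.

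For separated data and a proper posterior, define
$$
\kappa_*=\min\{\kappa(S):S\text{ is separating}\}>0 .
$$
Let $h\ge1$ be the largest length of a chain $S_1\subsetneq\dots\subsetneq S_h$ of separating sets with $\kappa(S_1)=\dots=\kappa(S_h)=\kappa_*$.

**Theorem 2.** *Suppose that the posterior is proper and the data are separated. For every $\eta\in\mathsf X$ there are constants $0<c_\eta\le C_\eta<\infty$ such that, for all $m\ge1$,*
$$
c_\eta\,\frac{(1+\log m)^{h-1}}{m^{\kappa_*/2}}\le\|K^m(\eta,\cdot)-\Pi\|_{\rm TV}\le C_\eta\,\frac{(1+\log m)^{h-1}}{m^{\kappa_*/2}} .
$$

The proof is in Appendix E. Informally, $|W\eta|$ has posterior tail index $\kappa_*$, and in that tail the sampler behaves like a random walk. Papaspiliopoulos and Roberts (2008) identified such behavior for Gibbs samplers in heavy-tailed hierarchical models. Half the tail index is also the exponent found by Jarner and Roberts (2007) for random walk Metropolis chains.

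**Remark 3.** Consider the one-way model with predictor $\beta+u_k$ and $q$ clusters. Suppose that $q_0$ clusters contain both responses, where $1\le q_0<q$. Then $d(\{1\})=1+q-q_0$. When the posterior is proper, the distance to stationarity therefore has exact order $m^{-(q_0-1+2a_1)/2}$. This holds even for a proper gamma prior on $\tau_1$.

The logarithm can also occur. Add a coarser grouping factor with at least two levels, each containing both responses, and take $a_2=0<b_2$. The separating sets are $\{1\}$ and $\{1,2\}$. They have the same value of $\kappa$, so $h=2$.

## 5 The Haar PX-DA algorithm

Following Liu and Wu (1999) and Hobert and Marchev (2008), Wang and Roy (2018) inserted a random rescaling of $v$ into Algorithm 1.

**Algorithm 2.** Given the current state $\eta$:

1. Draw $(v,\tau)$ as in Algorithm 1.
2. Draw $g>0$ with $g^2\sim\text{Gamma}\big(n/2,\ v^T(I-W\Sigma^{-1}W^T)v/2\big)$.
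3. Draw the new state from $N(g\,\Sigma^{-1}W^Tv,\ \Sigma^{-1})$.

Let $K^*$ be its transition kernel on $\mathsf X$.

**Theorem 3.** *If the posterior is proper, then $K^*$ has norm less than one on the mean-zero functions in $L^2(\Pi)$, and the Haar PX-DA chain is geometrically ergodic.*

The proof is in Appendix B. The hypothesis cannot be weakened, since otherwise there is no posterior distribution to converge to. For reversible, geometrically ergodic chains, a CLT holds for every square integrable function (Roberts and Rosenthal, 1997). This gives the following corollary.

**Corollary 1.** *Under (P1)–(P3), ergodic averages from Algorithm 2 satisfy a CLT for every function in $L^2(\Pi)$, whether or not the data are separated.*

## 6 Discussion

Theorems 1–3 cover every design, response vector and choice of hyperparameters for which the posterior exists. For separated data, one additional gamma draw per iteration changes the convergence from polynomial to geometric. This is a reason to prefer Algorithm 2 by default.

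We have not tracked how the constants depend on $n$, $p$ and $q$. Also, the exponent in Remark 3 is large when many clusters contain both responses, so the difference between the chains need not be visible in short runs. Quantitative bounds on the spectral gap of Algorithm 2 are a natural next problem.

## Appendices

### A Proof of Proposition 1

We first fix notation. The letters $c,C$ denote positive constants that depend only on the data and the prior, unless stated otherwise, and may change between occurrences. We write $\asymp$ for two-sided bounds with such constants. The positive and negative parts $x^+,x^-\ge0$ are taken coordinatewise.

We use the bound of Hoffman (1952). For every matrix $B$ there is $H<\infty$ such that
$$
\operatorname{dist}(x,\{z:Bz\le b\})\le H\,|(Bx-b)^+|
$$
for all $x$ and all $b$ for which the polyhedron is nonempty.

Let $N=n+p+q$ and $t_j=-\frac12\log\tau_j$. Define
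$$
Q_t(\eta,v)=|v-W\eta|^2+\sum_je^{-2t_j}|u_j|^2,\qquad J(t)=\int_{v\ge0}e^{-Q_t(\eta,v)/2}\,d\eta\,dv .
$$
Let $B_t=\{(\eta,v):v\ge0,\ Q_t\le1\}$, and let $A_t$ be its projection onto the $v$ coordinates. By homogeneity, $J(t)=c\operatorname{vol}B_t$. For $\sigma=(\sigma_0,\dots,\sigma_r)\ge0$, let
$$
P(\sigma)=\{(\eta,v):v\ge0,\ |v-W\eta|_\infty\le\sigma_0,\ |u_j|_\infty\le\sigma_j\text{ for all }j\}.
$$
These polyhedra contain the origin and share one constraint matrix. With $\sigma(t)=(1,e^{t_1},\dots,e^{t_r})$,
$$
B_t\subseteq P(\sigma(t))\subseteq\sqrt N\,B_t. \tag{4}
$$
Finally, let $S_x(t)=\{j:t_j>x\}$ and
$$
L(t)=\int_0^\infty1\{S_x(t)\text{ is separating}\}\,dx .
$$

**Lemma 1.** *Under (P1), uniformly in $t\in\mathbb R^r$,*
$$
J(t)\asymp\exp\Big\{\int_0^\infty d(S_x(t))\,dx-\sum_jq_jt_j^-\Big\},\qquad \max_{v\in A_t}|v|\asymp e^{L(t)} .
$$

*Proof.* Write $\sigma=\sigma(t)$, and order the indices $0,\dots,r$ so that $\sigma_{j_1}\ge\dots\ge\sigma_{j_{r+1}}$. There are finitely many orders, so constants may depend on the order. Let $T_k=\{j_1,\dots,j_k\}$, and let $\mathcal V_k$ be the span of $P(1_{T_k})$, where $1_T$ is the indicator vector of $T$.

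If $0\notin T_k$, then $v=W\eta$ on $P(1_{T_k})$, and $\dim\mathcal V_k=d(T_k)$. In particular, $\mathcal V_0=\{0\}$. If $0\in T_k$, then $\mathcal V_k=\{(\eta,v):u_j=0\text{ for }j\notin T_k\}$, because $P(1_{T_k})$ has nonempty interior in this subspace.

Choose a basis $\mathsf e_1,\dots,\mathsf e_N$ of $\mathbb R^N$ by extending, for each $k$, a basis of $\mathcal V_{k-1}$ to a basis of $\mathcal V_k$ with vectors from $P(1_{T_k})$. Set $s_i=\sigma_{j_k}$ if $\mathsf e_i$ is added at stage $k$. We claim that
$$
\operatorname{conv}\{0,s_1\mathsf e_1,\dots,s_N\mathsf e_N\}\subseteq P(\sigma)\subseteq\Big\{\sum_i\alpha_i\mathsf e_i:|\alpha_i|\le Cs_i\Big\}. \tag{5}
$$
The first inclusion follows from $\sigma_{j_k}P(1_{T_k})\subseteq P(\sigma)$ and convexity. For the second, set the entries of $\sigma$ outside $T_{k-1}$ to zero. The resulting polyhedron lies in $\mathcal V_{k-1}$, and a point of $P(\sigma)$ violates each of its inequalities by at most $\sigma_{j_k}$. By Hoffman's bound, that point is within $C\sigma_{j_k}$ of $\mathcal V_{k-1}$. The coordinates added at stage $k$ vanish on $\mathcal V_{k-1}$, which proves (5).

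By (4) and (5), $J(t)\asymp\prod_is_i$. The indices preceding $0$ contribute
$$
\exp\Big\{\sum_{k:\,0\notin T_k}t_{j_k}\big[d(T_k)-d(T_{k-1})\big]\Big\}=\exp\int_0^\infty d(S_x(t))\,dx .
$$
The index $0$ contributes $1$, and each later index $j$ contributes $e^{-q_jt_j^-}$. This proves the first estimate.

Again by (4) and (5), $\max_{A_t}|v|\asymp\sigma_{j_k}$, where $k$ is the first stage at which a vector with nonzero $v$ component is added. This is the first $k$ for which $T_k$ contains $0$ or is separating. In either case $\sigma_{j_k}=e^{L(t)}$. ∎

*Proof of Proposition 1.* Suppose that (P1) fails, and take $0\ne\eta\in\mathcal C_\emptyset$. Then $P(\sigma(t))$ has nonempty interior and the recession direction $(\eta,W\eta)$. Thus $J\equiv\infty$, and the posterior is improper.

Now assume (P1). The marginal density of $t$ is proportional to
$$
J(t)\prod_j\exp\{-(2a_j+q_j)t_j-b_je^{-2t_j}\}.
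$$
Put $\psi_j(x)=b_je^{2x}-2a_jx$. Since $|e^{-2t_j}-e^{2t_j^-}|\le1$, Lemma 1 gives
$$
\pi(t)\asymp\exp\Big\{-\int_0^\infty\kappa(S_x(t))\,dx-\sum_j\psi_j(t_j^-)\Big\}. \tag{6}
$$
Up to a null set, $\mathbb R^r$ is a finite union of chambers on which $t_{j_1}>\dots>t_{j_k}>0$ and the other coordinates are negative, with $0\le k\le r$. On a chamber, put $T_i=\{j_1,\dots,j_i\}$, $\alpha_i=t_{j_i}-t_{j_{i+1}}$ for $i<k$, and $\alpha_k=t_{j_k}$. This change of variables has unit Jacobian, and (6) becomes
$$
\pi(t)\asymp\prod_{i\le k}e^{-\kappa(T_i)\alpha_i}\prod_{j\notin T_k}e^{-\psi_j(t_j^-)}, \tag{7}
$$
with each variable ranging over $(0,\infty)$. These products are all integrable if and only if (P2) and (P3) hold. ∎

### B Proof of Theorem 3

From now on the posterior is proper. Expectations involving $(\eta,v,t)$ are posterior expectations unless stated otherwise.

Write $\Sigma_t$ for $\Sigma$, and put
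$$
\hat\eta_t(v)=\Sigma_t^{-1}W^Tv,\qquad \|v\|_t^2=v^T(I-W\Sigma_t^{-1}W^T)v .
$$
Completing the square gives
$$
Q_t(\eta,v)=\|v\|_t^2+(\eta-\hat\eta_t(v))^T\Sigma_t(\eta-\hat\eta_t(v)).
$$
Hence $0\preceq W\Sigma_t^{-1}W^T\preceq I$ and $A_t=\{v\ge0:\|v\|_t\le1\}$. By Lemma 1, $A_t$ is a compact convex set, and it has nonempty interior. Integrating out $\eta$ gives
$$
J(t)=c\,(\det\Sigma_t)^{-1/2}\operatorname{vol}A_t. \tag{8}
$$
If $|t-t'|_\infty\le x$, then $e^{-2x}Q_t\le Q_{t'}\le e^{2x}Q_t$, and so
$$
\|v\|_{t'}\le e^x\|v\|_t,\qquad J(t')\le e^{Nx}J(t). \tag{9}
$$

Let $\omega=v/|v|$. Polar coordinates give the following facts, conditionally on $t$. The variable $Q_t(\eta,v)$ is $\chi^2_N$. The variable $\|v\|_t^2$ is $\chi^2_n$ and is independent of $\omega$. For any $x>0$, the law of $\omega$ is that of the direction of a uniform point in $xA_t$.

Step 2 of Algorithm 2 therefore redraws $v$ from its conditional distribution given $(\omega,t)$. So $K$ and $K^*$ are data augmentation kernels with latent variables $(v,t)$ and $(\omega,t)$, respectively. Such kernels are self-adjoint and positive semidefinite on $L^2(\Pi)$ (Liu, Wong and Kong, 1994). Their Dirichlet forms, for $F=F(\eta)$, are
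$$
\mathcal E(F)=\langle F,(I-K)F\rangle=E\operatorname{Var}(F\mid v,t),
$$
$$
\mathcal E^*(F)=\langle F,(I-K^*)F\rangle=E\operatorname{Var}(F\mid\omega,t).
$$

We compare each $t$ with values $t'$ closer to the origin. For $\ell\ge1$, let $\mathcal T_\ell(t)$ be the unit cube of points $t'$ satisfying
$$
0\le t_j'-\operatorname{sgn}(t_j)(|t_j|-\ell)^+\le1\quad\text{for all }j .
$$
On this cube, $|t-t'|_\infty\le\ell+1$.

**Lemma 2.** *There are $\epsilon>0$ and $C<\infty$, not depending on $\ell$, such that the following hold for all $t$ and all $t'\in\mathcal T_\ell(t)$.*

*(a) If $|t|_\infty>\ell$, then $\pi(t)\le Ce^{-\epsilon\ell}\pi(t')$.*

*(b) Let $V$ and $\xi$ be independent and uniform on $e^{-\ell}A_t$ and $[0,1]^n$, respectively. Then $V+\xi$ lies in $CA_{t'}$ and has density at most $C/\operatorname{vol}A_{t'}$.*

*Proof.* (a) By (P2) and (P3), we can choose $\epsilon>0$ such that $\kappa(S)\ge\epsilon$ for nonempty $S$, and
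$$
\psi_j(x)-\psi_j(x')\ge\epsilon(x-x')-C\quad\text{for }x\ge x'\ge0 .
$$
We have $S_x(t')=S_{x+\ell}(t)$ for all $x>0$ outside a set of measure at most $r$. Passing from $t$ to $t'$ therefore lowers the integral in (6) by at least $\epsilon\min(\ell,\max_jt_j^+)-C$. Also $t_j^--(t_j')^-\ge\min(\ell,t_j^-)$, so the sum in (6) falls by at least $\epsilon\sum_j\min(\ell,t_j^-)-C$. If $|t|_\infty>\ell$, the total decrease is at least $\epsilon\ell-C$.

(b) By (9), $\|V+\xi\|_{t'}\le e+|\xi|\le e+\sqrt n$. This proves the first assertion.

Put $A=e^{-\ell}A_t$ and $B=[0,1]^n$. Every entry of $\sigma(t')-e^{1-\ell}\sigma(t)$ is at most $e$. By Hoffman's bound, every point of $P(\sigma(t'))$ is within distance $C$ of $e^{1-\ell}P(\sigma(t))$. Projecting and using (4), we get $A_{t'}\subseteq CA+[-C,C]^n$. The latter set lies in a translate of $2C(A+B)$, so
$$
\operatorname{vol}A_{t'}\le C\operatorname{vol}(A+B).
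$$

The density of $V+\xi$ is $\nu(x)=\operatorname{vol}(A\cap(x-B))/\operatorname{vol}A$. It remains to show that $\nu\le4^n/\operatorname{vol}(A+B)$, a weak form of an inequality of Rogers and Shephard (1958). If $z=z_1+z_2$ with $z_1\in A$ and $z_2\in B$, then convexity gives
$$
\tfrac12\big[A\cap(x-B)\big]+\tfrac12z_1\subseteq A\cap\big(\tfrac12(x+z)-B\big).
$$
Thus $\nu\ge2^{-n}\nu(x)$ on $\frac12(x+A+B)$. Integrating over this set gives $1\ge4^{-n}\nu(x)\operatorname{vol}(A+B)$. ∎

*Proof of Theorem 3.* We show that
$$
\operatorname{Var}F\le C\,\mathcal E^*(F)\quad\text{for all }F\in L^2(\Pi). \tag{10}
$$
The density $\pi(\eta)$ is bounded below on bounded sets, so $F$ is locally integrable. Subtract a constant so that $\int_{|\eta|\le1}F\,d\eta=0$. Let $f(v,t)=E[F\mid\omega,t]$, which is invariant under rescaling of $v$. Define
$$
\mu(t)=E[f^2\mid t],\qquad\delta(t)=E[(F-f)^2\mid t].
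$$
Then $E\delta=\mathcal E^*(F)$ and $EF^2=E\mu+E\delta$. By scale invariance, $\mu(t)$ is the average of $f(\cdot,t)^2$ over $xA_t$, for every $x>0$.

The conditional density of $(\eta,v)$ given $t$ is $1(v\ge0)e^{-Q_t/2}/J(t)$. Suppose that a random pair $(\Theta,V)$ satisfies $V\ge0$ and $Q_t(\Theta,V)\le M$, and has density at most $M/J(t)$. Comparing densities gives
$$
E\big(F(\Theta)-f(V,t)\big)^2\le Me^{M/2}\delta(t). \tag{11}
$$
Below, $C_\ell$ may depend on $\ell$, while $C$ does not. Let $\Theta_0$ be uniform on the unit ball of $\mathbb R^{p+q}$ and independent of the other auxiliary variables.

**Case 1:** $|t|_\infty\le\ell$. Let $V$ be uniform on $A_t$. By (9), we have $e^{-\ell}A_0\subseteq A_t\subseteq e^\ell A_0$ and $J(t)\le C_\ell$. So (11) applies to $(\Theta_0,V)$ with $M=C_\ell$. Since $EF(\Theta_0)=0$,
$$
\mu(t)=Ef(V,t)^2\le E\big(f(V,t)-F(\Theta_0)\big)^2\le C_\ell\,\delta(t). \tag{12}
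$$

**Case 2:** $|t|_\infty>\ell$. Take $t'\in\mathcal T_\ell(t)$, and take $V,\xi$ as in Lemma 2(b). Put
$$
V'=V+\xi,\qquad\Theta=\hat\eta_t(V)+\Sigma_t^{-1/2}\Theta_0 .
$$
Then $Q_t(\Theta,V)\le2$ and $Q_{t'}(\Theta,V')^{1/2}\le\sqrt2\,e^{\ell+1}+\sqrt n$. By (8), the density of $(\Theta,V)$ is at most $Ce^{n\ell}/J(t)$. Convolution preserves this bound, so by (9) the density of $(\Theta,V')$ is at most $C_\ell/J(t')$.

Thus (11), with $M=C_\ell$, applies to $(\Theta,V)$ at $t$ and to $(\Theta,V')$ at $t'$. Lemma 2(b) gives $Ef(V',t')^2\le C\mu(t')$. Writing
$$
f(V,t)=f(V',t')+[F(\Theta)-f(V',t')]+[f(V,t)-F(\Theta)],
$$
we obtain
$$
\mu(t)\le C\mu(t')+C_\ell\{\delta(t)+\delta(t')\}. \tag{13}
$$

Multiply (13) by $\pi(t)$, and integrate over $t'\in\mathcal T_\ell(t)$ and $|t|_\infty>\ell$. Apply Lemma 2(a) to the terms involving $t'$. For fixed $t'$, the admissible $t$ lie in a cube of volume $(2\ell+2)^r$. Adding the integral of (12) against $\pi(t)$ gives
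$$
E\mu\le Ce^{-\epsilon\ell}(2\ell+2)^r\,E\mu+C_\ell\,E\delta .
$$
Fix $\ell$ so that the first coefficient is at most $1/2$. Since $E\mu<\infty$, we get $E\mu\le CE\delta$. Now $\operatorname{Var}F\le E\mu+E\delta$ proves (10). As $K^*$ is positive semidefinite, its norm $\varrho$ on mean-zero functions is less than one.

It remains to treat a fixed starting point $\eta_0\in\mathsf X$. We have
$$
\frac{\pi(v,\tau\mid\eta_0)}{\pi(v,\tau)}=\frac{\pi(\eta_0\mid v,\tau)}{\pi(\eta_0)}\le\frac{(\det\Sigma)^{1/2}}{\pi(\eta_0)} .
$$
The second moment of this ratio under $\pi(v,\tau)$ equals its mean under $\pi(v,\tau\mid\eta_0)$. That mean is finite, because $\det\Sigma$ is a polynomial in $\tau$ and gamma variables have all moments. The remaining steps of the algorithm carry $\pi(v,\tau)$ to $\Pi$. By Jensen's inequality, $K^*(\eta_0,\cdot)$ therefore has a density $\varphi^*\in L^2(\Pi)$ with respect to $\Pi$. Consequently,
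$$
\|(K^*)^{m+1}(\eta_0,\cdot)-\Pi\|_{\rm TV}\le\varrho^m\|\varphi^*-1\|_{L^2(\Pi)} .\qquad∎
$$

### C Proof of Theorem 1

We use the Poincaré inequality for log-concave distributions (Kannan, Lovász and Simonovits, 1995; Bobkov, 1999). If $v$ has a log-concave density and $f$ is smooth and bounded, then
$$
\operatorname{Var}f(v)\le C\,E|v|^2\;E|\nabla f(v)|^2
$$
with a universal constant $C$. Transferring such an inequality to a sampler with a Gaussian conditional distribution is a known technique; see Chen, Chewi, Salim and Wibisono (2022), and Lee and Zhang (2024) for an isoperimetric version. The inequality in the next lemma is a weak Poincaré inequality in the sense of Röckner and Wang (2001) and Andrieu, Lee, Power and Wang (2022).

**Lemma 3.** *For all $F\in L^2(\Pi)$ and $s>0$,*
$$
\operatorname{Var}F\le Cs\,\mathcal E(F)+C\,E\big[F^2;\ e^{2L(t)}>s\big].
$$

*Proof.* By continuity in $L^2(\Pi)$, we may assume that $F$ is bounded. Fix $t$ and let $f(v)=E[F\mid v,t]$. Differentiating the Gaussian density gives $\nabla f(v)=\operatorname{Cov}(W\eta,F\mid v,t)$. Since $\operatorname{Cov}(W\eta\mid v,t)=W\Sigma_t^{-1}W^T\preceq I$, it follows that $|\nabla f(v)|^2\le\operatorname{Var}(F\mid v,t)$.

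The conditional density of $v$ given $t$ is log-concave. By Lemma 1, $|v|\le Ce^{L(t)}\|v\|_t$ for $v\ge0$, so $E[|v|^2\mid t]\le Ce^{2L(t)}$. Hence
$$
\operatorname{Var}(F\mid t)=E[\operatorname{Var}(F\mid v,t)\mid t]+\operatorname{Var}(f\mid t)\le Ce^{2L(t)}E[\operatorname{Var}(F\mid v,t)\mid t].
$$
By (10), $\operatorname{Var}F\le C\mathcal E^*(F)\le C\,E\operatorname{Var}(F\mid t)$. Use the last display where $e^{2L(t)}\le s$, and use $\operatorname{Var}(F\mid t)\le E[F^2\mid t]$ elsewhere. ∎

*Proof of Theorem 1.* If the data are not separated, then $L\equiv0$. Lemma 3 with $s=1$ gives $\operatorname{Var}F\le C\mathcal E(F)$, so $K$ has norm less than one on mean-zero functions. The last paragraph of Appendix B applies to $K$ unchanged and gives geometric ergodicity. The converse follows from Theorem 2, which is proved below. ∎

### D Two lemmas

Assume now that the data are separated. For $s>0$, put
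$$
\gamma(s)=s^{-\kappa_*/2}\big(1+(\log s)^+\big)^{h-1}.
$$
Then $\gamma(sx)\le\gamma(s)\gamma(x)$ for all $x>0$, and $\gamma(sx)\ge x^{-\kappa_*/2}\gamma(s)$ for $x\ge1$. Write $L=L(t)$ and $Q=Q_t(\eta,v)$. Recall that $Q$ is $\chi_N^2$ and is independent of $t$.

**Lemma 4.** *For every $k\ge0$ and $R>0$,*
$$
E\big[(1+Q)^k;\ \max(e^L,|v|,|W\eta|)>R\big]\le C_k\,\gamma(R^2).
$$
*Moreover, $\Pi(|W\eta|>R)\ge c\,\gamma(R^2)$ for $R\ge1$.*

*Proof.* On a chamber in (7), $L$ is the sum of those $\alpha_i$ for which $T_i$ is separating. The joint density of the $\alpha_i$ is comparable to that of independent exponential variables with rates $\kappa(T_i)$. A sum of independent exponentials whose smallest rate $\lambda$ has multiplicity $l$ has tail of order $(1+x)^{l-1}e^{-\lambda x}$. Every increasing chain of nonempty sets occurs among the $T_i$ of some chamber. Summing over chambers gives
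$$
P(e^{2L}>s)\asymp\gamma(s),\qquad s\ge1. \tag{14}
$$
The upper bound also holds for $s<1$, where $\gamma(s)\ge1$.

We have $|v|\le Ce^L\sqrt Q$ and $|v-W\eta|\le\sqrt Q$. The event in the first assertion therefore implies $e^{2L}>R^2/[C(1+Q)]$. By (14), the latter event has conditional probability at most $C\gamma(R^2)(1+Q)^{\kappa_*/2}$ given $Q$. The first assertion follows.

For the second, choose $z\in B_t$ whose $v$ component has maximal norm. The set $\frac12(z+B_t)$ lies in $B_t$, so its conditional probability given $t$ is at least $e^{-1/2}2^{-N}\operatorname{vol}B_t/J(t)=c$. Since $v$ components are nonnegative, Lemma 1 gives $|v|\ge ce^L$ on this set. Hence $|W\eta|\ge ce^L-1$ there. Now apply (14). ∎

Let $\rho(\eta)=|(W\eta)^-|$. The next proof obtains a contraction from Hoffman's bound, as in the error bound method of Luo and Tseng (1993).

**Lemma 5.** *(a) For every $k\ge1$, we have $K^m[(1+\rho)^k]\le C_k(1+\rho)^k$ for all $m\ge0$.*

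*(b) For $\eta_0\in\mathsf X$, the density $\varphi$ of $K(\eta_0,\cdot)$ with respect to $\Pi$ satisfies $\varphi\le C_{\eta_0}(1+\rho)^q$.*

*Proof.* We first find $\theta<1$ such that
$$
\rho(\hat\eta_t(v))\le\theta\|v\|_t\quad\text{for all }t\text{ and all }v\ge0. \tag{15}
$$
Write $\hat\eta=\hat\eta_t(v)=(\hat\beta,\hat u)$, $\varepsilon=v-W\hat\eta$ and $z=(W\hat\eta)^-$. The polyhedron
$$
\{\eta:W\eta\ge0,\ |u_{jk}|\le|\hat u_{jk}|\text{ for all }j,k\}
$$
contains $0$, and its constraint matrix does not depend on $(v,t)$. By Hoffman's bound, it contains a point $\tilde\eta=(\tilde\beta,\tilde u)$ such that $\Delta=W(\tilde\eta-\hat\eta)$ satisfies $|\Delta|\le H|z|$, for a fixed $H>0$.

The normal equations $W^T\varepsilon=(0,D\hat u)$ give $\varepsilon^T\Delta=\hat u^TD(\tilde u-\hat u)\le0$. Also $z^T\Delta=z^TW\tilde\eta+|z|^2\ge|z|^2$. Therefore
$$
|z|^2\le(z-\varepsilon)^T\Delta\le H|z|\,|\varepsilon-z| .
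$$
Since $z^T(\varepsilon-z)=z^Tv\ge0$, we conclude that
$$
\|v\|_t^2\ge|\varepsilon|^2\ge|z|^2+|\varepsilon-z|^2\ge(1+H^{-2})|z|^2 .
$$
This proves (15).

(a) Draw $(v,\tau)$ given $\eta$. Then
$$
\|v\|_t\le Q_t(\eta,v)^{1/2}\le\rho(\eta)+|v-(W\eta)^+|+\Big(\sum_j\tau_j|u_j|^2\Big)^{1/2}. \tag{16}
$$
Each moment of the last two terms is bounded uniformly in $\eta$. Indeed, $\tau_j(2b_j+|u_j|^2)$ is $\chi^2_{2a_j+q_j}$. If $w_i^T\eta\ge0$, then $v_i-w_i^T\eta$ is a standard normal variable conditioned on an event of probability at least $1/2$. If $w_i^T\eta<0$, then $v_i$ is stochastically smaller than a standard half-normal variable.

For the new state $\eta'$, the vector $W\eta'-W\hat\eta_t(v)$ is conditionally centered Gaussian with covariance at most $I$. By (15) and (16),
$$
\rho(\eta')\le\theta\rho(\eta)+\Xi,
$$
where $\Xi\ge0$ and each moment of $\Xi$ is bounded uniformly in $\eta$. Iterating with Minkowski's inequality gives $(K^m[\rho^k])^{1/k}\le\rho+C_k/(1-\theta)$. This proves (a).

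(b) By reversibility, $\varphi(\eta)=E[\pi(\eta_0\mid v,\tau)\mid\eta]/\pi(\eta_0)$. Put $\Lambda=Q_t(\eta_0,v)-\|v\|_t^2\ge0$. Hadamard's determinant inequality gives
$$
\pi(\eta_0\mid v,\tau)\le C\Big(1+\sum_j\tau_j\Big)^{q/2}e^{-\Lambda/2}.
$$
If $b_j=0$, the block $u_{0j}$ of $\eta_0$ is nonzero, and $\tau_j\le(\Lambda+\|v\|_t^2)/|u_{0j}|^2$. Hence
$$
\pi(\eta_0\mid v,\tau)\le C_{\eta_0}\Big(1+\|v\|_t^2+\sum_{j:b_j>0}\tau_j\Big)^{q/2}.
$$
When $b_j>0$, the conditional moments of $\tau_j$ are bounded uniformly in $\eta$. Taking expectations and using (16) proves (b). ∎

### E Proof of Theorem 2

Fix a starting point $\eta_0\in\mathsf X$, on which constants may now depend. Let $\varphi$ be as in Lemma 5, and put $U=(1+\rho)^q$. Since $v\ge0$, we have $\rho(\eta)\le|v-W\eta|\le\sqrt Q$. Thus $U^2\le C(1+Q)^q$, and $U\in L^2(\Pi)$.

**Upper bound.** Let $|F|\le U$, and put $\bar F=F-EF$ and $\alpha_m=\langle\bar F,K^m\bar F\rangle$. Lemma 5(a) gives $|K^mF|\le CU$. Applying Lemma 3 to $K^mF$, and then Lemma 4, we get
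$$
\alpha_{2m}\le Cs(\alpha_{2m}-\alpha_{2m+1})+C\gamma(s),\qquad s>0 .
$$
The spectrum of $K$ lies in $[0,1]$, so $\alpha_m$ is nonnegative, nonincreasing and convex in $m$. In particular, $\alpha_{2m}-\alpha_{2m+1}\le\alpha_m/m$ for $m\ge1$. Take $s=\epsilon m$ with a sufficiently small fixed $\epsilon>0$. The properties of $\gamma$ give
$$
\frac{\alpha_{2m}}{\gamma(2m)}\le\frac12\,\frac{\alpha_m}{\gamma(m)}+C .
$$
Since $\alpha_1\le EU^2$, induction gives $\alpha_m\le C\gamma(m)$ when $m$ is a power of two. Monotonicity extends this to all $m\ge1$, uniformly over $|F|\le U$.

This bound applies to every indicator $1_O$. By Lemma 5(b), it also applies to a constant multiple of $\varphi$. The Cauchy–Schwarz inequality for the form $\langle\cdot,K^m\cdot\rangle$ now gives
$$
|K^{m+1}(\eta_0,O)-\Pi(O)|=\big|\langle\varphi-1,\ K^m(1_O-\Pi(O))\rangle\big|\le C\gamma(m)
$$
for every Borel set $O$. This is the upper bound.

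**Lower bound.** For $R\ge1$, let $\chi(x)=\min\{1,(x/R-1)^+\}$ and $F(\eta)=\chi(|W\eta|)$. Conditional expectation minimizes mean squared error, so Lemma 4 gives
$$
\mathcal E(F)\le E\big(\chi(|W\eta|)-\chi(|v|)\big)^2\le R^{-2}E\big[Q;\ \max(|v|,|W\eta|)>R\big]\le CR^{-2}\gamma(R^2).
$$
Let $O_0=\{|W\eta|\le R\}$ and $O_1=\{|W\eta|\ge2R\}$, and let $(\zeta_m)$ be a stationary chain with kernel $K$. Since $1-x^m\le m(1-x)$ on $[0,1]$,
$$
P(\zeta_0\in O_0,\ \zeta_m\in O_1)\le E\big(F(\zeta_0)-F(\zeta_m)\big)^2\le2m\,\mathcal E(F)\le CmR^{-2}\gamma(R^2).
$$
Reversibility and Lemmas 4 and 5 give
$$
E\big[\varphi(\zeta_0)^2\,1_{O_1}(\zeta_m)\big]=\int_{O_1}K^m[\varphi^2]\,d\Pi\le C\int_{O_1}U^2\,d\Pi\le C\gamma(R^2).
$$
Now $K^{m+1}(\eta_0,O_1)=E[\varphi(\zeta_0)1_{O_1}(\zeta_m)]$. Split this expectation according to whether $\zeta_0\in O_0$, and apply the Cauchy–Schwarz inequality on that event. This yields
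$$
K^{m+1}(\eta_0,O_1)\le K(\eta_0,O_0^c)+C\frac{\sqrt m}{R}\,\gamma(R^2).
$$
After one step from $\eta_0$, the norm $|W\eta^{(1)}|$ is at most $|v|$ plus the norm of a conditionally centered Gaussian vector with covariance at most $I$. It therefore has all moments, and $K(\eta_0,O_0^c)=o(\gamma(R^2))$ as $R\to\infty$. On the other hand, Lemma 4 gives $\Pi(O_1)\ge c\gamma(R^2)$.

Take $R$ to be a sufficiently large constant times $\sqrt m$. Then
$$
\Pi(O_1)-K^{m+1}(\eta_0,O_1)\ge c\,\gamma(m)
$$
for all large $m$. The total variation distance is nonincreasing in $m$, so the lower bound holds for every $m\ge1$ after decreasing $c$. ∎

## References

Albert, A. and Anderson, J. A. (1984). On the existence of maximum likelihood estimates in logistic regression models. *Biometrika* 71, 1–10.

Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *J. Amer. Statist. Assoc.* 88, 669–679.

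Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* 50, 3592–3618.

Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27, 1903–1921.

Chen, M.-H. and Shao, Q.-M. (2001). Propriety of posterior distribution for dichotomous quantal response models. *Proc. Amer. Math. Soc.* 129, 293–302.

Chen, M.-H., Shao, Q.-M. and Xu, D. (2002). Necessary and sufficient conditions on the propriety of posterior distributions for generalized linear mixed models. *Sankhyā A* 64, 57–85.

Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *Proc. Conference on Learning Theory*.

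de la Cruz, R. and Humeniy, N. (2026). Geometric ergodicity of the block Gibbs sampler for Bayesian linear mixed models with scale mixtures of normal random effects. arXiv:2611.05600.

Hobert, J. P. and Marchev, D. (2008). A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms. *Ann. Statist.* 36, 532–554.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 263–265.

Jarner, S. F. and Roberts, G. O. (2007). Convergence of heavy-tailed Monte Carlo Markov chain algorithms. *Scand. J. Statist.* 34, 781–815.

Kannan, R., Lovász, L. and Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* 13, 541–559.

Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

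Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* 81, 27–40.

Liu, J. S. and Wu, Y. N. (1999). Parameter expansion for data augmentation. *J. Amer. Statist. Assoc.* 94, 1264–1274.

Luo, Z.-Q. and Tseng, P. (1993). Error bounds and convergence analysis of feasible descent methods: a general approach. *Ann. Oper. Res.* 46, 157–178.

Natarajan, R. and McCulloch, C. E. (1995). A note on the existence of the posterior distribution for a class of mixed models for binomial responses. *Biometrika* 82, 639–643.

Papaspiliopoulos, O. and Roberts, G. O. (2008). Stability of the Gibbs sampler for Bayesian hierarchical models. *Ann. Statist.* 36, 95–117.

Rao, Y. and Roy, V. (2021). Block Gibbs samplers for logistic mixed models: convergence properties and a comparison with full Gibbs samplers. arXiv:2101.03849.

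Rao, Y. and Roy, V. (2023). Necessary and sufficient conditions for posterior propriety for generalized linear mixed models. arXiv:2302.00665.

Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* 2, 13–25.

Röckner, M. and Wang, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* 185, 564–603.

Rogers, C. A. and Shephard, G. C. (1958). Convex bodies associated with a given convex body. *J. London Math. Soc.* 33, 270–281.

Román, J. C. and Hobert, J. P. (2012). Convergence analysis of the Gibbs sampler for Bayesian general linear mixed models with improper priors. *Ann. Statist.* 40, 2823–2849.

Roy, V. and Hobert, J. P. (2007). Convergence rates and asymptotic standard errors for Markov chain Monte Carlo algorithms for Bayesian probit regression. *J. R. Stat. Soc. B* 69, 607–623.

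Wang, X. and Roy, V. (2018). Convergence analysis of the block Gibbs sampler for Bayesian probit linear mixed models with improper priors. *Electron. J. Stat.* 12, 4412–4439.
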